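# When Honest Recommendations Stop Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmit and Riquelme showed that averaging self-selected ratings causes linear regret, and that varied tastes supply enough exploration once feedback is unbiased. We show that this free exploration fails when the platform has to learn the bias. We use their model with binary ratings, one new item, and one unknown parameter of the preference distribution. A correctly specified Bayesian platform then converges to the wrong score with probability one. So does every platform whose deviations from the posterior mean are summable. The threshold is exact: every decreasing, non-summable allowance for deviations is enough to learn.

## 1 Introduction

The people who rate a product are the people who chose it. Their ratings reflect their own tastes as well as its quality, and the displayed score determines who they are. A platform has to separate these effects using data that its own scores produce.

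Consider a new film on a streaming service. Fans of the director watch it whatever the score, while other viewers watch it only if the score is high enough. A given share of likes could come from a good film with lukewarm fans or from a mediocre film with ardent fans. Showing two different scores would settle the matter, because it would change the mix of viewers.

Schmit and Riquelme [19] introduced a model of this interaction. They prove that scores based on average ratings can suffer linear regret. They also give a logarithmic regret bound for greedy scores, assuming unbiased feedback. To obtain consistency without that assumption, they suggest modeling selection and outcomes jointly. Together, these results suggest a simple design: correct for selection, display the best estimate, and let the users explore.

We show that this design can fail on almost every sample path. It fails even though the model is correct and identifiable, inference is exact, and every item is chosen by a constant fraction of users.

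### 1.1 Main results

We measure a platform by its *distortion* $\delta_t$, the displayed score minus the posterior mean of the quality. Our results hold for a dense class of priors.

First, every platform has linear regret almost surely on the event $\sum_t|\delta_t|<\infty$. This includes the platform that always displays the posterior mean. It also includes rational users who read all past reviews themselves.

Second, summability cannot be weakened. For every sequence $\eta_t\downarrow0$ with $\sum_t\eta_t=\infty$, an explicit platform with $|\delta_t|\le\eta_t$ learns the quality almost surely. Thus distortions of size $1/(t\log t)$ suffice, while no use of distortions of size $1/(t\log^2t)$ has any chance of success.

Third, when demand is not too steep, a platform with $|\delta_t|\le\eta$ has expected regret $\Omega(\min\{T,1/\eta\})$ after $T$ users.

### 1.2 Related work

Three lines of research bear on these results. In *recommendation systems*, selection bias is often corrected on a fixed dataset [20], following a long tradition in econometrics [10]. Here the corrected estimate determines which data arrive next.

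In *social learning*, Ifrach et al. [11] and Acemoglu et al. [1] give conditions under which Bayesian users learn quality from self-selected reviews. They take the preference distribution as known. Frick et al. [7] show that learning is fragile when users misperceive that distribution, whereas our users have a correct prior. Smith and Sørensen [21] discovered confounded learning, in which beliefs settle where the actions of heterogeneous users are uninformative. Koh and Li [15] study which information policies are efficient under horizontal preferences. In bandit social learning [2, 3], failure comes from abandoning an item, which cannot happen here.

The closest mechanism is *incomplete learning* in adaptive control. McLennan [17] and Harrison et al. [9] show that beliefs over two hypotheses can be attracted to an uninformative action. Kiefer and Nyarko [14] study limit beliefs in a controlled linear regression. Lai and Robbins [16] show that greedy least squares is inconsistent with positive probability; see also [5, 13]. The usual remedy forces the sum of squared deviations of the actions to diverge [5, 12].

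We take the idea of an uninformative action from this literature. To our knowledge, the new points are that failure has probability one for a dense class of priors, that it persists under every summable intervention, and that summability is the exact threshold.

### 1.3 Organization

Section 2 describes the model. Section 3 gives the almost sure lower bound, and Section 4 determines how much distortion is needed to escape it. Section 5 concludes. The proofs are in the appendix.

## 2 Modeling interaction with unknown preferences

As in [19], there are $K$ items, and user $t$ has value $V_{it}=Q_i+\theta_{it}+\epsilon_{it}$ for item $i$. She knows her preferences $\theta_{it}$, sees scores $s_{it}$, and selects $a_t=\arg\max_i(s_{it}+\theta_{it})$. Given the instance, users are independent and identically distributed. The regret is
$$R_T=\sum_{t=1}^T\Big[\max_i(Q_i+\theta_{it})-(Q_{a_t}+\theta_{a_tt})\Big].$$

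Items $2,\dots,K$ are established, and their scores equal their known qualities. Item 1 is new. We write $q=Q_1\in[0,1]$ for its quality and $x_t=s_{1t}\in[0,1]$ for its score.

The platform observes $a_t$ and a like or dislike, $W_t=\mathbf 1\{V_{a_tt}>0\}$. The noise is independent and uniform on $[-L,L]$, and $|Q_i+\theta_{it}|\le L-1$. The probability of a like is therefore affine in $Q_i+\theta_{it}$, as in the Bernoulli model for bandits. A *platform* is any rule that chooses $x_t$ from past feedback and a private random seed.

### 2.1 Preferences and priors

User $t$ selects the new item when $x_t$ exceeds her threshold
$$D_t=\max_{i\ge2}(Q_i+\theta_{it})-\theta_{1t}.$$
With known probability $\alpha>0$ she is a *fan*. Fans always have $D_t<0$, and their preference distribution is unknown. The distribution of the remaining users is known. Hence the demand curve $p(x)=\mathbb P(D_t<x)$ is known. We assume that $p$ is twice continuously differentiable with $p'>0$ on $[0,1]$.

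Let $o_t=1$ if the user selects item 1 and likes it, $o_t=-1$ if she selects it and dislikes it, and $o_t=0$ otherwise. Then
$$P(o\mid x,q,b)=\frac{p(x)}2+\frac{o}{2L}\big(b+q\,p(x)+\chi(x)\big)\ \ge\ \frac{\alpha}{2L},\qquad o=\pm1. \tag{1}$$
Here $\chi(x)=\mathbb E[\theta_{1t}\mathbf 1\{\text{not a fan},\,D_t<x\}]$ is known and continuous, and $b=\mathbb E[\theta_{1t}\mathbf 1\{\text{fan}\}]$. Feedback with $o_t=0$ carries no information. So $b$ is the only unknown feature of the preferences that matters.

A user loses $|q-D_t|$ when her threshold lies between $q$ and the score. The expected regret from displaying $x$ is therefore
$$\int_q^x(y-q)\,p'(y)\,dy, \tag{2}$$
which is within constant factors of $(x-q)^2$.

**Example.** Take $K=2$, $Q_2=0$ and $L=6$. Let $\theta_{2t}$ be $0$ or $2$ with equal probability. Independently, let $\theta_{1t}$ be uniform on $[-1,0]$ with probability $1/2$, and otherwise equal to an unknown $\beta\in[3,4]$. Then $\alpha=1/2$, $b=\beta/2$ and $p(x)=1/2+x/4$. Both items satisfy $\mathbb P(\theta_{it}>1)=\mathbb P(\theta_{it}\le0)=1/2$, so the preference condition for free exploration in [19] holds. Each item is selected with probability at least $1/4$ at every score.

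The instance is drawn from a prior, and all probabilities below include this draw.

**Definition.** A prior is *admissible* if $(q,b)$ has a density $\pi$ on a rectangle $[0,1]\times[b_0,b_1]$ such that:

1. $\pi$ is continuously differentiable, positive in the interior and zero on the boundary, and $\mathbb E|\nabla\log\pi|^2<\infty$;
2. $\pi$ is within constant factors of a log-concave function.

Any positive, continuously differentiable function times $[q(1-q)(b-b_0)(b_1-b)]^2$ gives an admissible density after normalization. Such densities approximate every density on the rectangle in total variation. We fix an admissible prior throughout.

### 2.2 Incentives

Let $\mathbb E_t$ denote expectation given the seed and the feedback before round $t$. Put
$$m_t=\mathbb E_tq,\qquad v_t=\operatorname{Var}_t q,\qquad \delta_t=x_t-m_t.$$
We call the platform with $\delta_t\equiv0$ *honest*.

Users in [19] take scores at face value. On the honest platform this is optimal even for a user who sees the whole history. If $D_t<0$, she prefers item 1 whatever its quality. Otherwise she is not a fan, so her preferences tell her nothing about $(q,b)$, and she compares $D_t$ with $m_t$. By induction, the honest platform generates the same history as Bayesian users with public choices and reviews.

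## 3 Consistency

There are two reasons to expect the honest platform to learn. First, by (1), any two distinct scores identify $(q,b)$. Second, if $b$ were known, each round would give the bounded unbiased estimate $(Lo_t-b-\chi(x_t))/p(x_t)$ of $q$. The posterior mean would then have mean squared error $O(1/t)$, and the expected regret would be $O(\log T)$. When $b$ is unknown, the outcome is very different.

**Proposition 1.** *For every platform, almost surely on the event $\sum_t|\delta_t|<\infty$, the scores converge to a limit different from $q$, and*
$$\lim_{T\to\infty}R_T/T>0.$$

**Corollary 2.** *The honest platform has linear regret with probability one. So does a population of Bayesian users who observe all past choices and reviews.*

### 3.1 The blind spot

Extend $p$ to a twice continuously differentiable function on $\mathbb R$, with $p'$ between positive constants and $p''$ bounded. Define the *blind spot* $\ell_t$ by
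$$p(\ell_t)=-\operatorname{Cov}_t(q,b)/v_t.$$
By (1), this is the score at which the next outcome is uncorrelated with the quality. Write
$$u_t=m_t-\ell_t,\qquad d_t=x_t-\ell_t=u_t+\delta_t.$$

The intuition for Proposition 1 is as follows. The posterior mean takes mean-zero steps of size about $v_t|d_t|$, and the blind spot roughly tracks the average of past scores. On the honest platform, each round therefore multiplies $u_t$ by a random factor with mean about $1-1/t$. If the platform were learning, $v_t$ would become small and this factor would be positive. Then $t|u_t|$ would behave like a nonnegative martingale and stay bounded. But scores that approach the blind spot this quickly reveal only a finite amount of information about $q$.

Users who select an item at every score are the source of free exploration in [19]. Here they also cause the failure, since their choices reveal nothing about the size of their bias.

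## 4 Efficiency

We next ask how efficiently a platform can use distortion.

### 4.1 Formal results

It is enough to push the score slightly away from the blind spot. We set $\operatorname{sgn}0=1$.

**Proposition 3.** *Let $\eta_t>0$ be nonincreasing, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Let $x_t$ be $m_t+\eta_t\operatorname{sgn}u_t$, clipped to $[0,1]$. Then $x_t\to q$ and $R_T/T\to0$ almost surely.*

Propositions 1 and 3 give a zero–one law for every such allowance $\eta_t\downarrow0$. Among platforms with $|\delta_t|\le\eta_t$, the best possible probability of sublinear regret is one if $\sum_t\eta_t$ diverges and zero if it converges.

The lower bound also has a finite-horizon form. Its extra condition holds in the example of Section 2.1.

**Proposition 4.** *Suppose that $\max_{[0,1]}p'<4\alpha$. There are constants $c,c'>0$, depending only on the model and the prior, such that for every $T$ and every platform:*

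1. *if $\mathbb E\sum_{t\le T}|\delta_t|\le c$, then $\mathbb ER_T\ge cT$;*
2. *if $|\delta_t|\le\eta$ for all $t\le T$, then $\mathbb ER_T\ge c'\min\{T,1/\eta\}$.*

### 4.2 Remarks

One might expect the threshold to involve $\sum_t\eta_t^2$. Perturbations around a fixed score carry Fisher information about $q$ in proportion to their squares, and this sum is finite for $\eta_t=1/t$.

Informally, such small perturbations work because the feedback loop amplifies them. Away from zero, $u_t$ is nearly a martingale. A displacement of size $\eta_t$ therefore grows to constant size with probability of order $\eta_t$. These excursions keep occurring when $\sum_t\eta_t$ diverges.

## 5 Discussion

The efficiency result of [19] assumes unbiased feedback. We have shown that this assumption cannot be replaced by optimal inference from biased feedback. We have also found exactly how far a platform must depart from its best estimate to restore consistency.

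### 5.1 Future work

Our proofs cover one unknown quality and binary feedback whose probability is affine in the value. They do not cover real-valued ratings or several new items. Proposition 3 shows that effects of order $1/t$ can change the almost sure outcome, so those cases may behave differently. We also do not know whether the rate $1/\eta$ in Proposition 4 is attained.

### 5.2 The bigger picture

A platform can collect unlimited reviews of every item and still lack the variation needed to interpret them. It may be able to create that variation without displaying anything false, for instance by delaying updates, which counts as distortion in our sense. In our model, however, it cannot learn while showing every user its current best estimate.

## A Appendix

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the model and the prior and may change between lines. We write $\Delta Y_t=Y_{t+1}-Y_t$. Besides basic martingale theory, we use three facts.

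- **(F1)** Brascamp–Lieb [4]. If a density is a log-concave function times $\exp(-\vartheta^\top M\vartheta/2)$, with $M$ positive definite, then its covariance is at most $M^{-1}$.
- **(F2)** If $Z$ is a nonconstant affine function of a log-concave random vector, then $\|Z\|_4\le C\|Z\|_2$, and the density of $Z$ is at most $C/\sqrt{\operatorname{Var}Z}$, with $C$ absolute [6].
- **(F3)** Robbins–Siegmund [18]. Let $Y_t\ge0$ be adapted and integrable. Almost surely on $\sum_t(\mathbb E_t\Delta Y_t)^+<\infty$, the process has a finite limit and $\sum_t(\mathbb E_t\Delta Y_t)^-<\infty$.

### A.1 The posterior

Let $S_t=\{j<t:o_j\ne0\}$, and define
$$N_t=1+|S_t|,\qquad I_t=1+\mathbb E_t|\nabla\log\pi|^2,\qquad \Lambda_t=\sqrt{I_t}\,(t/N_t)^{3/2},\qquad f_t=v_t^{-1/2}t^{-3/2}.$$
The process $I_t$ is a nonnegative martingale, and $N_t$ exceeds the number of fans before round $t$. The maximal inequality and the law of large numbers show that $\mathbb P(\sup_t\Lambda_t>M)\to0$ as $M\to\infty$, uniformly over platforms.

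**Lemma 5.** *For every platform:*

*(a) The posterior density of $q$ is at most $C/\sqrt{v_t}$, and $|u_t|\le C\sqrt{I_t}$.*

*(b) $|\Delta m_t|\le\alpha^{-1}(\sup p')\,v_t|d_t|$, $\ \mathbb E_t(\Delta m_t)^2\ge cv_t^2d_t^2$, and $v_{t+1}\ge cv_t$.*

*(c) $|\Delta\ell_t|\le C\Lambda_t(|d_t|/t+f_t)$.*

*(d) Almost surely on the event that $x_t$ converges, $d_t\to0$, $tv_t\to\infty$, and*
$$\mathbb E_t\Delta\ell_t=d_t/t+o(|d_t|/t)+O(f_t/t),$$
*where the implied bounds may depend on the sample path.*

*Proof.* Fix $t$ and omit it from subscripts where possible. Let $\pi_t$ be the posterior density, $\bar\vartheta_t$ its mean, and $\mathcal L$ the log-likelihood. Norms refer to $\pi_t$, and a tilde denotes centering under $\pi_t$.

**Shape of the posterior.** Let $\bar p$ be the average of $p(x_j)$ over $j\in S_t$, or zero if $S_t$ is empty. Put
$$z=b+\bar pq,\qquad J=1+\sum_{j\in S_t}(p(x_j)-\bar p)^2\le N.$$
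By (1), in the coordinates $(q,z)$ the matrix $-\nabla^2\mathcal L$ lies between constant multiples of $\operatorname{diag}(J-1,N-1)$. Also, $q^2+z^2$ is bounded on the rectangle. By admissibility, $\pi_t$ is therefore within constant factors of a density as in (F1), with $M=c\operatorname{diag}(J,N)$.

Such a comparison changes variances, absolute moments and marginal densities only by constant factors. So (F2) holds for $\pi_t$, which gives the first claim in (a), and
$$v\le C/J,\qquad \operatorname{Var}_tz\le C/N. \tag{3}$$

**Integration by parts.** We use the identity behind the van Trees inequality [8]. Since $\pi_t$ vanishes on the boundary, every directional derivative $\partial$ and every continuously differentiable $\varphi$ satisfy
$$\mathbb E_t[\varphi\,\partial\log\pi_t]=-\mathbb E_t[\partial\varphi]. \tag{4}$$
Take $\partial=\partial_q-\bar p\,\partial_b$ and $U=\partial\log\pi_t$. Applying (4) with $\varphi=\partial\mathcal L$ gives
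$$\|U\|_2^2=\mathbb E_t[U\,\partial\log\pi]-\mathbb E_t[\partial^2\mathcal L]\le C\sqrt I\,\|U\|_2+CJ.$$
Thus $\|U\|_2^2\le CIJ$. Since $\mathbb E_t[\tilde qU]=-1$, Cauchy–Schwarz gives
$$v\ge c/(IJ). \tag{5}$$
Write $\lambda=p(\ell_t)$. Then
$$|\lambda-\bar p|=|\operatorname{Cov}_t(q,z)|/v\le C\sqrt{IJ/N}. \tag{6}$$
As $J\le N$, this completes (a).

**Third moments.** Let $r=\tilde b+\lambda\tilde q$ and $w=\mathbb E_tr^2$. The variable $r$ is the residual of $z$ after regression on $q$. Hence $\mathbb E_t[\tilde qr]=0$ and $w\le C/N$. Define
$$H=1+\sum_{j\in S_t}\big(2L\,P(o_j\mid x_j,\bar\vartheta_t)\big)^{-2}\ge cN.$$
Expanding $\partial_b\mathcal L$ to first order around $\bar\vartheta_t$ gives
$$\partial_b\log\pi_t=c_0+c_1\tilde q-Hr+\rho,\qquad |\rho|\le|\partial_b\log\pi|+|r|+C(N\tilde z^2+J\tilde q^2),$$
where $c_0$ and $c_1$ depend only on the history. By (3) and (F2), $\|\rho\|_2\le C\sqrt I$.

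Apply (4) with $\partial=\partial_b$. The choices $\varphi=1$ and $\varphi=\tilde q$ show that $|c_0|$ and $|c_1|\sqrt v$ are at most $\|\rho\|_2$. Thus
$$\|\partial_b\log\pi_t+Hr\|_2\le C\sqrt I.$$
Now take $\varphi=r$, $\tilde q^2$ and $\tilde qr$. Their $b$-derivatives have means $1$, $0$ and $0$. Cauchy–Schwarz and (F2) give
$$|Hw-1|\le C\sqrt{I/N},\qquad |\mathbb E_t\tilde q^2r|\le \frac{C\sqrt I\,v}{N},\qquad |\mathbb E_t\tilde qr^2|\le\frac{C\sqrt{Iv}}{N^{3/2}}. \tag{7}$$

**One update.** Let $e=p(x_t)-\lambda$, so that $e/d_t$ lies between $\inf p'$ and $\sup p'$ when $d_t\ne0$. Set $\xi_t=o_t/(2L\,P(o_t\mid x_t,\bar\vartheta_t))$, with $\xi_t=0$ when $o_t=0$. By (1),
$$|\xi|\le1/\alpha,\qquad \mathbb E_t\xi=0,\qquad \mathbb E_t\xi^2\ge c.$$
Bayes' rule reads
$$\pi_{t+1}=\pi_t\,\big(1+\xi(r+e\tilde q)\big)\ge\frac{\alpha}{2L}\,\pi_t.$$
It gives $\Delta m_t=\xi ve$ and $v_{t+1}\ge cv$, which proves (b). It also gives
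$$v_{t+1}=v+\xi\big(e\,\mathbb E_t\tilde q^3+\mathbb E_t\tilde q^2r\big)-\xi^2v^2e^2$$
and
$$\Delta\lambda=-\frac{\operatorname{Cov}_{t+1}(q,r)}{v_{t+1}}=\frac{v}{v_{t+1}}\,\Gamma,\qquad \Gamma=\xi^2ew-\frac{\xi}{v}\big(e\,\mathbb E_t\tilde q^2r+\mathbb E_t\tilde qr^2\big).$$
Using (7), $|\mathbb E_t\tilde q^3|\le v$ and $|\xi ve|\le1$, we obtain
$$|\Gamma|\le C\Lambda\Big(\frac{|e|}t+f\Big),\qquad \mathbb E_t\Gamma=ew\,\mathbb E_t\xi^2,\qquad \Big|\frac v{v_{t+1}}-1\Big|\le C\Big(|e|+\frac\Lambda t\Big). \tag{8}$$
Since $v/v_{t+1}\le C$ and $p^{-1}$ is Lipschitz, (c) follows.

**Limits.** Suppose that $x_t$ converges. Then $J/t\to0$ and $\bar p-p(x_t)\to0$. Almost surely $\sup_t\Lambda_t<\infty$, so (5) and (6) give $tv\to\infty$ and $e\to0$. In particular $d_t\to0$ and $f=o(1/t)$.

The bounded martingale $\bar\vartheta_t$ converges. Therefore $\mathbb E_t\xi_t^2$, a continuous function of $(x_t,\bar\vartheta_t)$, has a limit $\iota>0$. The $j$th summand of $H$ differs from $\xi_j^2$ by at most $C|\bar\vartheta_t-\bar\vartheta_j|$. The law of large numbers for bounded martingale differences now gives $H/t\to\iota$. With (7), this yields $tw\,\mathbb E_t\xi^2\to1$. By (8),
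$$\mathbb E_t\Delta\lambda=(1+o(1))\frac et+O\Big(\big(|e|+\tfrac1t\big)\big(\tfrac{|e|}t+f\big)\Big)=\frac et+o\Big(\frac{|e|}t\Big)+O\Big(\frac ft\Big).$$
Finally, $e=(1+o(1))p'(\ell_t)d_t$ and $\Delta\ell_t=\Delta\lambda/p'(\ell_t)+O((\Delta\lambda)^2)$. Since $(\Delta\lambda)^2=O(e^2/t^2+f^2)$, this proves (d). ∎

### A.2 Proof of Proposition 1

The martingale $m_t$ and the nonnegative supermartingale $v_t$ have limits $m_\infty$ and $v_\infty$. If $\sum_t|\delta_t|<\infty$, then $x_t\to m_\infty$. The main task is to show that $v_\infty>0$ on this event.

Fix an integer $n$. Call a time $k$ *regular* if $\sum_{j\le k}|\delta_j|\le n$ and
$$|\Delta u_k|\le n\big[(v_k+1/k)(|u_k|+|\delta_k|)+f_k\big]\quad\text{for every outcome }o_k, \tag{9}$$
$$\big|\mathbb E_k\Delta u_k+u_k/k\big|\le\big(|u_k|/10+2|\delta_k|+nf_k\big)/k. \tag{10}$$
Regularity is determined before user $k$ arrives. Let $A$ be the event that all $k\ge n$ are regular, $v_k\to0$, and $kv_k\to\infty$.

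By Lemma 5, almost every path with $\sum_t|\delta_t|<\infty$ and $v_\infty=0$ lies in $A$ for some $n$. So it suffices to prove $\mathbb P(A)=0$.

**Learning is unlikely from near the blind spot.** We claim that there is $\zeta\in(0,1)$ such that $\mathbb P_t(A)\le1/2$ whenever $t\ge n$ and, with $\sigma=\sqrt{v_t}$,
$$|u_t|\le\zeta\sigma,\qquad\sigma\le\zeta,\qquad t\sigma^2\ge1/\zeta. \tag{11}$$

Condition on such a history. Fix $\kappa\in(0,1)$, to be chosen below. Within this claim, $C$ may depend on $n$ and $\kappa$, but not on $\zeta$, $t$ or the history. Let $\tau$ be the first $k\ge t$ that is not regular or has $v_k\notin[\kappa^2\sigma^2,\sigma^2/\kappa]$. Define
$$g_k=\sigma^{-1}k^{-3/2},\qquad \psi_k=\frac{g_k}{\sigma^2+k^{-1/2}},\qquad\omega_k=g_k(\sigma^2+k^{-1/2}).$$
The sequence $\psi_k$ is decreasing. Each of $g_k^2/\psi_k$, $\sigma^4\psi_k$, $\psi_k/k$ and $g_k/k$ is at most $\omega_k$. By (11),
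$$\psi_t\le\zeta\sigma,\qquad\sum_{k\ge t}\omega_k\le C\zeta\sigma,\qquad\sum_{k\ge t}g_k^2\le C\zeta^2\sigma^2,\qquad\sum_{t\le k<\tau}\sigma^2|\delta_k|\le n\zeta\sigma. \tag{12}$$
For $t\le k<\tau$ we have $1/k\le\sigma^2$ and $f_k\le Cg_k$. Thus (9) gives
$$|\Delta u_k|\le C\max\{\sigma^2|\delta_k|,\ g_k,\ \sigma^2|u_k|\}. \tag{13}$$

We use a smoothed absolute value, as in proofs of Tanaka's formula. Let $h_k(u)=|u|$ for $|u|\ge\psi_k$, and $h_k(u)=(u^2+\psi_k^2)/(2\psi_k)$ otherwise. Then
$$|u|\le h_{k+1}(u)\le h_k(u)\le|u|+\psi_k,\qquad uh_k'(u)\ge|u|-\psi_k.$$
The Taylor remainder $h_k(u_{k+1})-h_k(u_k)-h_k'(u_k)\Delta u_k$ is at most $\min\{2|\Delta u_k|,(\Delta u_k)^2/\psi_k\}$. Consider which term attains the maximum in (13).

- If it is the first, the remainder is at most $C\sigma^2|\delta_k|$.
- If it is the second, the remainder is at most $Cg_k^2/\psi_k$.
- If it is the third, then $|\Delta u_k|\le|u_k|/2$ for small $\zeta$. The remainder vanishes when $|u_k|\ge2\psi_k$, and is at most $C\sigma^4\psi_k$ otherwise.

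Using (10) for the linear term, we get
$$\mathbb E_kh_{k+1}(u_{k+1})\le h_k(u_k)-0.9\,|u_k|/k+C(\sigma^2|\delta_k|+\omega_k).$$
Sum this up to $\tau'=\min\{\tau,T\}$, for any $T\ge t$. By (11) and (12),
$$\mathbb E_t|u_{\tau'}|+\mathbb E_t\sum_{t\le k<\tau'}|d_k|/k\le C\zeta\sigma. \tag{14}$$

We also need to control the blind spot. For this purpose, include in the definition of regularity the condition that $|\Delta\ell_k|\le n(|d_k|/k+f_k)$ for every outcome. Lemma 5(c) allows this, and nothing above changes.

Before $\tau$, rounds with $|d_k|/k>g_k$ then have $|\Delta\ell_k|\le C|d_k|/k$. In the other rounds $|\Delta\ell_k|\le Cg_k$, and (10) gives
$$|\mathbb E_k\Delta\ell_k|=|\mathbb E_k\Delta u_k|\le C(|d_k|+|\delta_k|+g_k)/k.$$
The centered increments of these other rounds form a martingale with variance at most $C\sum_{k\ge t}g_k^2$. By (12) and (14), $\mathbb E_t|\ell_{\tau'}-\ell_t|\le C\zeta\sigma$. Since $m=u+\ell$, letting $T\to\infty$ gives
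$$\mathbb E_t|m_\tau-m_t|\le C\zeta\sigma. \tag{15}$$

On $A$, either $v_k$ exceeds $\sigma^2/\kappa$ for some $k\ge t$, or the event $B=\{\tau<\infty,\ v_\tau<\kappa^2\sigma^2\}$ occurs. The first possibility has probability at most $\kappa$, by the maximal inequality. For the second, conditioning at time $\tau$ gives $\mathbb E_t[|q-m_\tau|\mathbf 1_B]\le\kappa\sigma$. If $\zeta$ is small enough in terms of $n$ and $\kappa$, then (15) yields
$$\mathbb E_t[|q-m_t|\mathbf 1_B]\le2\kappa\sigma.$$
By Markov's inequality and Lemma 5(a),
$$\mathbb P_t(B)\le\mathbb P_t\big(|q-m_t|\le\sqrt\kappa\,\sigma\big)+2\sqrt\kappa\le C_0\sqrt\kappa,$$
where $C_0$ does not depend on $\kappa$. Choose $\kappa$ with $\kappa+C_0\sqrt\kappa\le1/2$, and then choose $\zeta$. This proves the claim.

**The estimate cannot stay away from the blind spot.** By Lévy's zero–one law, $\mathbb P_t(A)\to1$ almost surely on $A$. The last two conditions in (11) eventually hold on $A$. So, almost surely on $A$,
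$$|u_t|>\zeta\sqrt{v_t}\quad\text{for all large }t. \tag{16}$$
On such a path, $v_t$, $1/t$ and $f_t$ are all $o(|u_t|)$. Since $|\delta_t|\le1$, the right side of (9) is $o(|u_t|)$. Eventually, therefore, no outcome can change the sign of $u_t$, and (10) gives
$$\mathbb E_t|u_{t+1}|\le(1-0.8/t)\,|u_t|+2|\delta_t|/t.$$
Hence $Y_t=t^{3/4}|u_t|$ eventually satisfies $\mathbb E_t\Delta Y_t\le4|\delta_t|$. By (F3), it has a finite limit almost surely on $A$. But (16) gives $Y_t\ge\zeta t^{1/4}\sqrt{tv_t}\to\infty$. Thus $\mathbb P(A)=0$.

**The limit is wrong.** For $\gamma,h>0$, Lemma 5(a) gives
$$\mathbb P(|q-m_t|<h,\ v_t>\gamma)\le Ch/\sqrt\gamma.$$
Apply Fatou's lemma as $t\to\infty$, and then let $h\to0$. We obtain $\mathbb P(m_\infty=q,\ v_\infty>\gamma)=0$ for every $\gamma>0$. So $m_\infty\ne q$ almost surely on $\sum_t|\delta_t|<\infty$.

The regret in each round is at most one. By the martingale law of large numbers, $R_T/T$ converges on this event to (2) evaluated at $x=m_\infty$, which is positive. ∎

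### A.3 Proof of Proposition 3

The limit $m_\infty$ is a conditional expectation of $q\in(0,1)$, so it lies in $(0,1)$ almost surely. Clipping therefore eventually stops, after which $|d_t|=|u_t|+\eta_t$.

Consider the event $v_\infty>0$. Since $\mathbb E\sum_t(\Delta m_t)^2\le1$, Lemma 5(b) gives $\sum_td_t^2<\infty$ almost surely on this event. By Lemma 5(c) and Cauchy–Schwarz,
$$\sum_t\mathbb E_t|\Delta\ell_t|<\infty. \tag{17}$$

Define $\Phi_t(u)=|u|-\eta_t\log(1+|u|/\eta_t)$. This function is 1-Lipschitz and twice continuously differentiable, with
$$0\le\Phi_t(u)\le\Phi_{t+1}(u)\le|u|,\qquad\Phi_t''(u)=\frac{\eta_t}{(\eta_t+|u|)^2}.$$
Since $|\Delta m_t|\le C|d_t|$, for large $t$ we have $\Phi_t''\ge c\eta_t/d_t^2$ between $u_t$ and $u_t+\Delta m_t$. Taylor's theorem and Lemma 5(b) give
$$\mathbb E_t\Phi_{t+1}(u_{t+1})\ge\mathbb E_t\Phi_t(u_t+\Delta m_t)-\mathbb E_t|\Delta\ell_t|\ge\Phi_t(u_t)+cv_t^2\eta_t-\mathbb E_t|\Delta\ell_t|.$$

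By Lemma 5(a), $Y_t=CI_t-\Phi_t(u_t)$ is nonnegative for a suitable $C$. Since $I_t$ is a martingale, for large $t$ we have
$$\mathbb E_t\Delta Y_t\le-cv_t^2\eta_t+\mathbb E_t|\Delta\ell_t|.$$
On $v_\infty>0$, the positive parts of these drifts are summable by (17). The negative parts are not, because $\sum_t\eta_t=\infty$. By (F3), this event has probability zero.

It follows that $\mathbb E(q-m_\infty)^2=\lim_t\mathbb Ev_t=0$. Thus $x_t\to q$ almost surely, and (2) and the martingale law of large numbers give $R_T/T\to0$. ∎

### A.4 Proof of Proposition 4

Choose the extension of $p$ so that $\sup p'\le4\alpha$. As $v_k\le1/4$, Lemma 5(b) gives $|\Delta m_k|\le|u_k|+|\delta_k|$. So $u_k+\Delta m_k$ overshoots zero by at most $|\delta_k|$. Since $\Delta m_k$ has conditional mean zero,
$$\mathbb E_k|u_k+\Delta m_k|\le|u_k|+2|\delta_k|. \tag{18}$$

For the honest platform, Proposition 1 shows that $\mathbb E|q-m_t|$ converges to a positive number, which we call $7\gamma$. For that platform $u_t=d_t\to0$ almost surely, and $u_t$ is bounded in $L^2$ by Lemma 5(a). Hence $\mathbb E|u_t|\to0$. Choose $M$ such that $\mathbb P(\sup_k\Lambda_k>M)\le\gamma$ for every platform.

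Now take any platform and any $t\le T$, and put $B_T=\mathbb E\sum_{k\le T}|\delta_k|$. Let $\tau$ be the first $k\ge t$ with $v_k<\gamma^2$, $\Lambda_k>M$ or $k=T$. Lemma 5(b) gives $\mathbb E\sum_{t\le k<\tau}d_k^2\le C\gamma^{-4}$. By Lemma 5(c) and Cauchy–Schwarz,
$$\mathbb E\sum_{t\le k<\tau}|\Delta\ell_k|\le C_1t^{-1/2},$$
where $C_1$ depends only on the model and the prior. With (18), this yields
$$\mathbb E|m_\tau-m_t|\le2\mathbb E|u_t|+2B_T+2C_1t^{-1/2}.$$
Also, $\mathbb E|q-m_\tau|\le\mathbb E\sqrt{v_\tau}\le2\gamma+\mathbb P(v_T\ge\gamma^2)$. By the triangle inequality,
$$\mathbb P(v_T\ge\gamma^2)\ge\Big[\mathbb E|q-m_t|-2\mathbb E|u_t|-2C_1t^{-1/2}\Big]-2B_T-2\gamma. \tag{19}$$

Fix $t$ so large that the bracket exceeds $6\gamma$ for the honest platform. We claim that it exceeds $5\gamma$ for every platform with $B_T$ below a suitable positive constant.

To see this, run the two platforms on the same instance and users. In each round their outcomes differ with conditional probability at most $\sup p'$ times the difference of their scores. For each of the finitely many outcome sequences before time $t$, the quantities $m_k$ and $u_k$, $k\le t$, are continuous functions of the earlier scores on a compact set. They are thus bounded and uniformly continuous. Induction over these rounds shows that the bracket tends to its honest value as $B_T\to0$, uniformly over platforms and $T\ge t$.

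For small enough $B_T$, (19) therefore gives $\mathbb Ev_T\ge\gamma^3$ when $T\ge t$. For $T<t$, the bound $v_{k+1}\ge cv_k$ gives a positive constant lower bound on $v_T$. Since the posterior mean minimizes squared error and $\mathbb Ev_k$ is nonincreasing, (2) gives
$$\mathbb ER_T\ge c\sum_{k\le T}\mathbb E(x_k-q)^2\ge c\sum_{k\le T}\mathbb Ev_k\ge cT\,\mathbb Ev_T.$$
This proves the first statement.

For the second, apply the first at horizon $\min\{T,\lfloor c/\eta\rfloor\}$, with $c$ as in that statement, and use that regret is nondecreasing. If this horizon is zero, then $1/\eta<1/c$, and the constant lower bound on $\mathbb ER_1$ suffices. ∎
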